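# Sharp slope rates for projected residual processes in multilevel linear mixed models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mean of a linear mixed model can be checked by projecting the residuals off all design columns, summing them along the fitted fixed prediction and comparing the path with simulated ones. For non-Gaussian errors, the existing limit theorem for general designs requires smooth weights, four moments and a slope error of order $o_p(n^{-1/6})$. We determine how accurate the slopes have to be. In nested designs with any random slopes, and in designs with two arbitrarily crossed random intercepts, consistency is enough. This holds for indicator weights too, and under any moment of order above two. In an arbitrary design with $d$ slopes and $q$ moments, an error $o_p(n^{-\rho})$ suffices for smooth weights if $3\rho+7/(2d)>1/q$. With four moments, no rate is therefore needed for up to 13 slopes. For indicator weights and well-spread predictions the condition is $\{1+(d-1)\rho\}/(2d)>1/q$. Both thresholds are sharp. When either inequality is reversed, there are designs with three crossed factors, and estimators with the stated rate, for which the test rejects a correct model with probability tending to one.

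## 1 Introduction

A multicentre study may have thousands of measurements but only a few dozen centres. If the effect of time varies between centres, their number limits the precision of the mean slope. This matters for a *cumulative residual process*, which sums residuals in the order of the fitted prediction. An error in the slopes reorders the observations, and the new order depends on the errors being summed. The *primary process*, obtained from the data, is subject to this dependence. The simulated *secondary processes* with which it is compared are not.

Stute (1997), Stute and Zhu (2002) and Lin et al. (2002) develop such checks for regression models. Pan and Lin (2005) and Peterlin et al. (2023) treat mixed models with independent groups. Peterlin (2026a) admits nested and crossed factors by projecting off every fixed and random design column. Under Gaussian errors the resulting test can be made exact (Peterlin 2026b).

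Without normality, the closest result is Theorem 2 of Peterlin (2026a). It gives the primary and secondary processes a common Gaussian limit for smooth weights, bounded fourth moments and slope error $o_p(n^{-1/6})$. With random slopes in $m$ centres the slope error has order $m^{-1/2}$, so the theorem needs $m/n^{1/3}\to\infty$. Indicator weights, which give the ordinary cumulative sum, are treated there in two balanced one-covariate designs and, under an additional condition, for sub-Gaussian errors. The difficulty is that the projection can spread a change of ordering over all observations.

Our results are arranged by the design, with notation and conditions in Section 2.

1. *Arbitrary designs* (Section 3). We give a sufficient slope rate in terms of the number of slopes and the number of moments, for smooth and for indicator weights (Theorem 1). It contains the earlier theorem and often reduces to consistency.
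2. *Nested factors and two crossed intercepts* (Section 4). Consistency suffices for both kinds of weights, any number of slopes and any moment above two. No balance or connectivity is required (Theorem 3).
3. *Richer crossed designs* (Section 5). With a third crossed intercept, or with one random slope added to two crossed intercepts, the exponents of Theorem 1 cannot be lowered (Theorem 4).

## 2 Model, processes and conditions

### 2.1 The model

We condition on a sequence of designs and write

$$
y=X\beta+\sum_{l=1}^L Z_lb_l+\epsilon,\qquad Z=[Z_1,\ldots,Z_L],\qquad R=I-[X,Z][X,Z]^+ .
$$

Factor $l$ partitions the $n$ observations into groups, and $Z_l$ has $k_l$ columns supported on each group. The numbers $L$ and $k_l$ are fixed, and $X$ has full column rank. The working covariance of $y$ is $\sigma^2\{I+\sum_lZ_l(I\otimes D_l)Z_l^{\mathsf T}\}$. Whatever the random effects, $Ry=R\epsilon$. Put $r=\operatorname{rank}R$ and $\widetilde\sigma=\|Ry\|/\sqrt r$.

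Let $x_i\in\mathbb R^d$ be the $i$th row of $X$ with any intercept removed, where $d\ge1$ is fixed. The corresponding slopes are $\gamma$, and $\widehat\gamma$ is any estimator of them. The *oracle predictions* $u_i=x_i^{\mathsf T}\gamma$ have empirical distribution function $F_n$. The values $x_i^{\mathsf T}\widehat\gamma$ form the *fitted grid*.

### 2.2 The projected processes

We use the weights and terminology of Peterlin (2026a). The smooth weight of scale $\lambda<\infty$ is $\sigma_\lambda(x)=\sigma_1(\lambda x)$, where $\sigma_1$ equals $1$ on $(-\infty,0]$, $1-10x^3+15x^4-6x^5$ on $[0,1]$ and $0$ on $[1,\infty)$. The indicator weight is $\sigma_\infty(x)=1\{x\le0\}$. Let $w_{\lambda,g}(t)$ have coordinates $\sigma_\lambda(x_i^{\mathsf T}g-t)$.

Fix $J$ scales. Each is either constant, $\widehat\lambda_j=\lambda_j\in(0,\infty]$, or relative, $\widehat\lambda_j=c_j/I_n$ and $\lambda_j=c_j/I_n^0$ with $0<c_j<\infty$. Here $I_n$ and $I_n^0$ are the central 90% ranges of the fitted and oracle predictions. The oracle, primary and secondary paths are

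$$
W_j(t)=\frac{w_{\lambda_j,\gamma}(t)^{\mathsf T}R\epsilon}{\sigma\sqrt n},\qquad
\widehat W_j(t)=\frac{w_{\widehat\lambda_j,\widehat\gamma}(t)^{\mathsf T}Ry}{\widetilde\sigma\sqrt n},\qquad
W_j^{\#}(t)=\frac{w_{\widehat\lambda_j,\widehat\gamma}(t)^{\mathsf T}R\xi}{\sqrt n}.
$$

The *fresh draws* $\xi_i$ are iid, centred, of variance one and independent of the data. When indicator weights are used, we require them to have a finite moment of some order above two.

### 2.3 Conditions

- **(A1)** The errors are independent and centred, with variance $\sigma^2>0$ and $\sup_{n,i}E|\epsilon_i|^q<\infty$ for a given $q>2$.
- **(A2)** The $x_i$ are uniformly bounded and $r\to\infty$. A compact interval $T$ contains the oracle predictions and, with probability tending to one, the fitted grid.
- **(A3)** If relative scales are used, $\liminf I_n^0>0$. If indicator weights are used, $F_n$ converges to a continuous distribution function.
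- **(A4)** With $c_j(t)=n^{-1/2}Rw_{\lambda_j,\gamma}(t)$, we have $\max_{j,i}\sup_{t\in T}|c_{j,i}(t)|\to0$ and $c_j(s)^{\mathsf T}c_k(t)\to K_{jk}(s,t)$ for $s,t\in T$.

For $q=4$ and smooth weights, all of these are assumed in the earlier theorem. We say that the paths are *calibrated* when its three conclusions hold:

- **(C1)** $W$ and $\widehat W$ converge in law in $\ell^\infty(T)^J$ to a centred Gaussian process with continuous paths and kernel $K$.
- **(C2)** $\max_j\sup_{t\in T}|\widehat W_j(t)-W_j(t)|\to_p0$.
- **(C3)** The law of $W^{\#}$ given the data converges in probability to the same limit.

## 3 The fixed-prediction process in arbitrary designs

Define

$$
\kappa_3(\rho)=3\rho+\frac7{2d},\qquad \kappa_0(\rho)=\frac{1+(d-1)\rho}{2d}.
$$

The subscript is the order of the first discontinuous derivative of the weight.

**Theorem 1 (Sufficient slope rates).** *Assume (A1)–(A4) and $\|\widehat\gamma-\gamma\|=o_p(n^{-\rho})$ for some $\rho\ge0$. If smooth weights are used, suppose $\kappa_3(\rho)>1/q$. If indicator weights are used, suppose $\kappa_0(\rho)>1/q$ and*

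$$
\sup_t\{F_n(t+n^{-\rho})-F_n(t)\}=O(n^{-\rho}).\tag{1}
$$

*Then the paths are calibrated.*

The case $\rho=0$ is plain consistency, and (1) is then automatic. For smooth weights it applies whenever $d<7q/2$, hence for every $q>2$ when $d\le7$. The earlier rate $\rho=1/6$ works for every $d$ and every $q>2$. With four moments it can be replaced by $\rho=1/12$ in all dimensions. Table 1 gives the comparison.

**Table 1.** Conditions on the slope error under four moments. The last row is Theorem 3.

| Design | Weights | Peterlin (2026a, Theorem 2) | Present results |
|---|---|---|---|
| Any, $d\le13$ | Smooth | $\rho=1/6$ | Consistency |
| Any, $d\ge14$ | Smooth | $\rho=1/6$ | $\rho>(d-14)/(12d)$ |
| Any, $d\ge2$ | Indicator | Not covered | $\rho>(d-2)/(2d-2)$ and (1) |
| Nested, or two crossed intercepts | Both | $\rho=1/6$, smooth only | Consistency |

**Consequences for the tests.** The Kolmogorov–Smirnov (KS) and root Cramér–von Mises statistics are the largest absolute value and the root mean square of a path on the fitted grid. Suppose, as in Peterlin (2026a), that the grid and its empirical measure have fixed limits and that the limiting statistics have continuous laws. By (C1), (C3) and the extended continuous mapping theorem, the statistic vectors of the primary path and of $B$ secondary paths are asymptotically iid. A single test at level $\alpha$ thus has limiting size $\lfloor\alpha(B+1)\rfloor/(B+1)$, and the bounds of that paper for the minimum-$p$ rule carry over.

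**Fits that meet the condition.** A standard argument gives the slope rate of a generalised least squares (GLS) fit. It does not need consistent variance components.

**Proposition 2 (Rate of a GLS fit).** *Assume (A1). Let $Z$ have bounded entries, let $X^{\mathsf T}X\succeq cnI$ for some $c>0$, and let no group have more than $g_n$ observations. Suppose the stacked random effects are centred, independent of the errors and have a covariance matrix of bounded norm. If $\|\widehat D_l\|+\|\widehat D_l^{-1}\|=O_p(1)$ for all $l$, the GLS estimator at the fitted covariance satisfies $\|\widehat\beta-\beta\|=O_p\{(g_n/n)^{1/2}\}$.*

For such a fit, with smooth weights, four moments and at most 13 slopes, it is therefore enough that the largest group contains $o(n)$ observations. In the multicentre study with centres of comparable size, their number may grow arbitrarily slowly.

## 4 Designs in which consistency suffices

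Theorem 1 uses only that $R$ is an orthogonal projection. The grouping structure gives more, through the absolute row sums $\ell_i=\sum_j|R_{ij}|$.

**Theorem 3 (Calibration without a rate).** *Assume (A1)–(A4) and $\widehat\gamma\to_p\gamma$. Set aside any factors with a bounded number of groups; these may have any random coefficients. The paths are calibrated, for smooth and indicator weights, every $d$ and every $q>2$, in each of the following cases.*

*(a) The remaining factors are nested, with any random coefficients.*

*(b) Two factors remain, each with a random intercept only, crossed in any pattern.*

*(c) The factors are arbitrary and $n^{-1}\sum_i\ell_i^2$ is bounded.*

Part (b) allows empty cells, repeated cells, very unequal groups and disconnected designs. Its proof treats observations as edges between subjects and items, and the projection as a matrix of electrical currents. A few rows of that matrix can have large absolute sums, but there cannot be many such rows.

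**A fixed number of centres.** The proofs use $\gamma$ only as the point that $\widehat\gamma$ approaches. With five centres and random slopes, $\widehat\gamma$ may approach a limit that depends on the realised centre effects. If these are independent of the errors, Theorems 1 and 3 apply conditionally on them, with that limit in place of $\gamma$.

## 5 Designs in which the rate is needed

We consider two extensions of Theorem 3(b). A design of *type I* has three crossed random intercepts. A design of *type II* has subjects with a random intercept and one random slope, crossed with items that have a random intercept. The random effects are Gaussian, with any fixed $D_l$.

**Theorem 4 (Sharpness of both thresholds).** *Let $d\ge2$, $q>2$ and $\rho\ge0$. Take either the scale $\lambda=1$ with $\kappa_3(\rho)<1/q$, or the scale $\lambda=\infty$ with $\kappa_0(\rho)<1/q$. For each type there are designs along a sequence $n\to\infty$, iid symmetric errors with a fixed law, and an estimator $\widehat\gamma$ depending only on $(I-R)y$, such that:*

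*(i) (A1)–(A4) hold with $K\ne0$, (1) holds in the indicator case, and $\|\widehat\gamma-\gamma\|=o(n^{-\rho})$ surely;*

*(ii) the secondary paths satisfy (C3), but the KS statistic of the primary path tends to infinity in probability.*

The KS test with fixed $B$ then rejects with probability tending to one at every level $\alpha\ge1/(B+1)$. In particular, for smooth weights and four moments, consistency is always sufficient with 13 slopes and is not always sufficient with 15. Since $\widehat\gamma$ is a function of $(I-R)y$, it would be independent of the projected residuals under Gaussian errors. The failure comes from a single large error, which is visible both inside and outside the fitted span.

## 6 Discussion

The slope rate protects the test against one event: the fit selects an ordering whose projected weights concentrate on an observation with a large error. Nested designs and pairs of crossed intercepts leave too few observations on which this can happen. In richer designs their number grows with the number of slopes and decreases with the smoothness of the weight.

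The estimator in Theorem 4 is constructed for the purpose. The theorem shows that no better condition can be stated through the rate alone; it does not show that a likelihood fit fails in these designs. The boundary cases $\kappa_s(\rho)=1/q$ remain open. We have also kept condition (A4), and we have not considered orderings that contain predicted random effects.

## Supplementary information

The symbols $c$ and $C$ denote positive constants that do not depend on $n$. Vector norms are Euclidean, and matrix norms are operator norms unless marked $F$ for Frobenius.

### S1 A criterion for calibration

Call a sequence of sets $\mathcal C_n\subset\mathbb R^n$ *$q$-regular* if it is uniformly bounded, has $h$-nets of size at most $(C/h)^C$ for $0<h\le1$, and satisfies

$$
\sum_i a_i^{q_0}\le C\quad\text{for some }q_0\in[2,q),\qquad a_i=\sup_{c\in\mathcal C_n}|c_i|.\tag{2}
$$

Subsets and difference sets inherit this property.

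**Lemma S1 (Small coefficient vectors).** *Under (A1), if $\mathcal C_n$ is $q$-regular and $\eta_n=\sup_{c\in\mathcal C_n}\|c\|\to0$, then $E\sup_{c\in\mathcal C_n}|c^{\mathsf T}\epsilon|\to0$.*

*Proof.* We use two standard bounds for independent symmetric variables $\zeta_i$ (van der Vaart and Wellner 1996, Section 2.2).

- Dudley's bound: if $|\zeta_i|\le M$, a set of radius $\eta\le1/2$ with nets as above has $E\sup|c^{\mathsf T}\zeta|\le CM\eta\sqrt{\log(1/\eta)}$.
- Bernstein's bound: if $A\ge2$ vectors satisfy $|c_i\zeta_i|\le b$ and $\operatorname{var}(c^{\mathsf T}\zeta)\le v$, then $E\max|c^{\mathsf T}\zeta|\le C(\sqrt{v\log A}+b\log A)$.

By symmetrisation we may take the errors symmetric. Fix $M_0\ge2$. The truncated errors $\epsilon_i1\{|\epsilon_i|\le M_0\}$ contribute $o(1)$ by Dudley's bound.

For $M=2M_0,4M_0,\ldots$, put $\zeta_i=\epsilon_i1\{M/2<|\epsilon_i|\le M\}$. Then $E|\zeta_i|\le CM^{1-q}$ and $E\zeta_i^2\le CM^{2-q}$. Choose $\varepsilon>0$ with $(1+\varepsilon)(q_0-1)<q-1$. By (2), the coordinates with $a_i>M^{-1-\varepsilon}$ contribute at most

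$$
\sum_{a_i>M^{-1-\varepsilon}}a_iE|\zeta_i|\le CM^{(1+\varepsilon)(q_0-1)-(q-1)}.
$$

Restrict the class to the other coordinates and take an $M^{-2}$-net in it, of size at most $CM^C$. Apply Bernstein's bound to the net and Dudley's bound to the differences from it. These coordinates contribute at most

$$
C\{M^{1-q/2}\sqrt{\log M}+M^{-\varepsilon}\log M+M^{-1}\sqrt{\log M}\}.
$$

The two displays sum over $M$ to at most $CM_0^{-c}$, uniformly in $n$. Let $n\to\infty$ and then $M_0\to\infty$. ∎

The Kolmogorov width $\omega_m(\mathcal F)$ is the infimum of $\sup_{f\in\mathcal F}\operatorname{dist}(f,V)$ over subspaces $V$ of dimension at most $m$.

**Lemma S2 (From widths to coordinates).** *Let $\mathcal F_n\subset\mathbb R^n$ be uniformly bounded, with $\omega_m(\mathcal F_n)\le Cm^{-\kappa}$ for $1\le m\le n$ and some $\kappa>1/q$. Then $R\mathcal F_n$ satisfies (2).*

*Proof.* Let $V_j$ be the sum of approximating subspaces for $m=1,2,4,\ldots,2^j$. Put $V_{-1}=\{0\}$, and stop with $V_j=\mathbb R^n$ at the first $j$ with $2^j>n$. The projection $P_j$ onto $V_j\ominus V_{j-1}$ has rank at most $2^{j+1}$, and $\|P_jf\|\le C2^{-j\kappa}$ on $\mathcal F_n$. Hence $a_i\le C\sum_j2^{-j\kappa}\|P_jRe_i\|$. For $q_0\ge2$,

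$$
\sum_i\|P_jRe_i\|^{q_0}\le\|P_jR\|_F^2\le2^{j+1}.
$$

Minkowski's inequality gives $(\sum_ia_i^{q_0})^{1/q_0}\le C\sum_j2^{j(1/q_0-\kappa)}$. This is bounded when $\max(2,1/\kappa)<q_0<q$. ∎

Write $x_+^s=x^s1\{x>0\}$, also for $s=0$. The next lemma is known in substance. Part (a) is the packing argument of Dudley (1978). Part (b) uses the covering of Matoušek (1996), in the form given by Siegel (2023), and its exponent is that of Siegel and Xu (2024).

**Lemma S3 (Truncated powers).** *Let $d'>d$.*

*(a) For a probability measure $\nu$ on $\mathbb R^{d+1}$, let $D(\theta,\theta')$ be the $\nu$-probability that $1\{\theta^{\mathsf T}z>0\}\ne1\{\theta'^{\mathsf T}z>0\}$. For $0<h\le1$, every set of parameters contains an $h$-net for $D$ of size at most $Ch^{-d'}$, with $C$ independent of $\nu$.*

*(b) Let $z_1,\ldots,z_N$ lie in a fixed ball of $\mathbb R^d$, and let $s\ge0$ be an integer. The vectors $N^{-1/2}((a^{\mathsf T}z_i-t)_+^s)_{i\le N}$, with $(a,t)$ in a fixed ball, have $\omega_m\le C(1+m)^{-(s+1/2)/d'}$ for $m\ge0$.*

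*Proof.* (a) Take $A\ge2$ parameters at mutual distance above $h$. With positive probability, $k=\lceil2h^{-1}\log A\rceil$ independent draws from $\nu$ separate all pairs. An arrangement of $k$ hyperplanes through the origin of $\mathbb R^{d+1}$ has $O(k^d)$ faces. Thus $A\le C(h^{-1}\log A)^d$, which gives $A\le Ch^{-d'}$.

(b) Put $\bar z_i=(z_i,1)$. By homogeneity, take $\theta=(a,-t)$ on the unit sphere. Apply (a) to the average of the empirical measure of the $\bar z_i$ and the uniform measure on the sphere. Each $\theta$ then has a net point $\theta_0$ with $\|\theta-\theta_0\|\le2\pi h$ whose indicator differs from that of $\theta$ at no more than $2hN$ points. At those points

$$
|\theta^{\mathsf T}\bar z_i|\le|(\theta-\theta_0)^{\mathsf T}\bar z_i|\le Ch.
$$

The vector with coordinates $N^{-1/2}(\theta^{\mathsf T}\bar z_i)^s1\{\theta_0^{\mathsf T}\bar z_i>0\}$ therefore approximates within $Ch^{s+1/2}$. For each $\theta_0$ these vectors lie in a space of bounded dimension, so the total dimension is at most $Ch^{-d'}$. Choose $h\asymp m^{-1/d'}$. Boundedness covers small $m$. ∎

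Let $\Lambda_j=\{\infty\}$ for an indicator scale. For a smooth scale, let $\Lambda_j$ be a compact interval in $(0,\infty)$ that contains $\lambda_j$ for large $n$, and $\widehat\lambda_j$ with probability tending to one. It exists for consistent $\widehat\gamma$, because $|I_n-I_n^0|\le C\|\widehat\gamma-\gamma\|$. The same bound gives $\widehat\lambda_j-\lambda_j\to_p0$.

**Lemma S4 (Reduction to a coordinate bound).** *Assume (A1)–(A4) and $\widehat\gamma\to_p\gamma$. Then $\widetilde\sigma\to_p\sigma$ and (C3) holds. Suppose also that $\Pr(\|\widehat\gamma-\gamma\|\le\delta_n)\to1$ for some $\delta_n\le1$, and that each class*

$$
\mathcal C_{n,j}=\{n^{-1/2}Rw_{\lambda,g}(t):\lambda\in\Lambda_j,\ \|g-\gamma\|\le\delta_n,\ t\in T\}
$$

*satisfies (2). Then (C1) and (C2) hold.*

*Proof.* Let $\epsilon'$ be the centred truncation of $\epsilon$ at $M=r^{1/8}$. Then $E\|R(\epsilon-\epsilon')\|^2\le CrM^{2-q}=o(r)$ and $\operatorname{var}\|R\epsilon'\|^2\le CM^4\|R\|_F^2=o(r^2)$. Since $E\|R\epsilon\|^2=r\sigma^2$, we get $\widetilde\sigma\to_p\sigma$.

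For any $\eta_n\to0$,

$$
n^{-1/2}\|w_{\lambda,g}(t)-w_{\lambda',g'}(t')\|\to0\tag{3}
$$

uniformly over $g,g'$ within $\eta_n$ of $\gamma$, over $|t-t'|\le\eta_n$, and over $\lambda,\lambda'\in\Lambda_j$ that are equal or within $\eta_n$. For smooth weights this is Lipschitz continuity. For indicators, the square of (3) is at most $F_n(t+C\eta_n)-F_n(t-C\eta_n)$, which tends to zero uniformly by (A3).

The classes $\mathcal C_{n,j}$ have nets of polynomial size, by Lipschitz continuity or by Lemma S3(a), because $R$ is a contraction. Under (2) they are therefore $q$-regular. Lemma S1, applied to the projections of the differences in (3), gives (C2) and asymptotic equicontinuity of $W$. Lyapunov's theorem and (A4) give the finite-dimensional limits. This proves (C1).

The conditional law of $W^{\#}$ depends on the data only through $\widehat\gamma$ and the $\widehat\lambda_j$. For (C3) it is thus enough to replace them by deterministic sequences that approach the oracle values. By (3), the coefficient vectors then satisfy (A4), and Lindeberg's theorem gives the finite-dimensional limits.

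For smooth weights, $E|W_j^{\#}(t)-W_j^{\#}(t')|^2\le C|t-t'|^2$ gives tightness by Kolmogorov's criterion. For indicators, the weight vectors mark initial segments of one fixed list. Rounding their lengths to multiples of $\lceil n/m\rceil$ shows that, after division by $\sqrt n$, they have $\omega_m\le m^{-1/2}$. Lemmas S2 and S1, applied to $\xi$ with its own moment order, now give asymptotic equicontinuity. ∎

### S2 Proofs for arbitrary designs

**Proof of Theorem 1.** We verify the width bound of Lemma S2 for $\delta_n=n^{-\rho}$ and then apply Lemma S4.

The smooth weight is a twice continuously differentiable piecewise quintic. Hence $\sigma_\lambda(x)-1$ is a linear combination of $x_+^s$ and $(x-1/\lambda)_+^s$, $s=3,4,5$, with coefficients bounded over $\Lambda_j$. Also $\sigma_\infty(x)=1-x_+^0$. It suffices to study

$$
\mathcal F_s=\{n^{-1/2}((x_i^{\mathsf T}g-t)_+^s)_i:\ \|g-\gamma\|\le n^{-\rho},\ |t|\le C\}.
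$$

Choose $\delta=Cn^{-\rho}$ so that $|x_i^{\mathsf T}g-u_i|\le\delta$ throughout. For integers $k$, put $B_k=\{i:|u_i-k\delta|\le2\delta\}$ and $p_k=|B_k|/n$. Then $\sum_kp_k\le5$. For $k\delta\le t<(k+1)\delta$,

$$
(x_i^{\mathsf T}g-t)_+^s=(x_i^{\mathsf T}g-t)^s1\{u_i>(k+2)\delta\}+(x_i^{\mathsf T}g-t)_+^s1\{i\in B_k\}.\tag{4}
$$

The first term is a bounded polynomial in $x_i$ of degree at most $s$, restricted to a final segment of the list sorted by $u_i$. Round the length of the segment to a multiple of $\lceil n/m\rceil$. This gives a space of dimension $Cm$ and a normalised error of at most $Cm^{-1/2}$.

For the second term, first let $\gamma\ne0$. Write $g=g_1\gamma+g^\perp$ with $g^\perp\perp\gamma$, and let $x_i^\perp$ be the component of $x_i$ orthogonal to $\gamma$. Then

$$
\frac{x_i^{\mathsf T}g-t}{\delta}
=g_1\frac{u_i-k\delta}{\delta}+\frac{(g^\perp)^{\mathsf T}x_i^\perp}{\delta}+\frac{g_1k\delta-t}{\delta}.
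$$

For $i\in B_k$ this is an affine function of the bounded points $((u_i-k\delta)/\delta,x_i^\perp)\in\mathbb R^d$. Its coefficients are bounded, because $|g_1-1|+\|g^\perp\|\le C\delta$ and $|k\delta|\le C$. If $\gamma=0$, only $|k|\le2$ gives a nonempty $B_k$, and the same statement holds with the points $x_i$.

Fix $0<b<\min\{1/2,(s+1/2)/d\}$. On each $B_k$ apply Lemma S3(b) with $\lfloor mp_k\rfloor$ dimensions. The total dimension is at most $5m$. Only one $k$ occurs in (4), and its normalised error is at most

$$
C\delta^sp_k^{1/2}(1+\lfloor mp_k\rfloor)^{-b}\le C\delta^sp_k^{1/2-b}m^{-b}.
$$

Consequently

$$
\omega_{Cm}(\mathcal F_s)\le C\bigl\{m^{-1/2}+\delta^s(\max_kp_k)^{1/2-b}m^{-b}\bigr\}.\tag{5}
$$

Let $m\le n$. For $s\ge3$, the last term of (5) is at most $Cm^{-3\rho-b}$. We may take $b$ arbitrarily close to $\min\{1/2,7/(2d)\}$, so $\kappa_3(\rho)>1/q$ makes this exponent exceed $1/q$.

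For $s=0$, condition (1) gives $p_k\le Cn^{-\rho}$. The last term is then at most $Cm^{-\rho(1/2-b)-b}$, and the exponent tends to $\kappa_0(\rho)>1/q$ as $b\uparrow1/(2d)$. Since also $1/2>1/q$, Lemma S2 applies in both cases. ∎

**Proof of Proposition 2.** Let $\theta$ collect the entries of the $D_l$, let $\sigma^2V_\theta$ be the working covariance, and put $V_0=I+ZZ^{\mathsf T}$. Since $\|V_0\|\le Cg_n$, we have $G=X^{\mathsf T}V_0^{-1}X\succeq c(n/g_n)I$. The matrix $U=V_0^{-1/2}XG^{-1/2}$ has orthonormal columns. With $M_\theta=V_0^{-1/2}V_\theta V_0^{-1/2}$ and $\eta=V_0^{-1/2}(y-X\beta)$,

$$
G^{1/2}(\widehat\beta_\theta-\beta)=A_\theta\eta,\qquad A_\theta=(U^{\mathsf T}M_\theta^{-1}U)^{-1}U^{\mathsf T}M_\theta^{-1}.
$$

The matrix $M_\theta$ is affine in $\theta$, with coefficients of bounded norm. On a compact set of positive definite $D_l$, its spectrum lies in $[c,C]$. Every derivative of $A_\theta$ is therefore bounded there, uniformly in $n$.

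As $E\eta\eta^{\mathsf T}\preceq CI$ and $A_\theta$ has at most $d+1$ rows, every derivative of $A_\theta\eta$ has bounded second moment. Sobolev's inequality on finitely many balls gives $E\sup_\theta\|A_\theta\eta\|^2\le C$ on each such compact set. By assumption, the fitted $\theta$ lies in one with arbitrarily high probability. ∎

### S3 Proof for nested factors and two crossed intercepts

Consider a loopless multigraph with $n$ oriented edges. Write $(\nabla f)_i=f(i^+)-f(i^-)$, $\mathcal L=\nabla^{\mathsf T}\nabla$ and $Y=\nabla\mathcal L^+\nabla^{\mathsf T}$. Schild et al. (2018) bounded the norm of the matrix $(|Y_{ij}|)$ by $C\log^2n$, and Gurel-Gurevich et al. (2026) obtained $C\log n$. We need a version for a subset of rows without a factor $\log n$. The proof adapts the heat-kernel and entropy argument behind the latter bound.

**Lemma S5 (Row sums of a graph projection).** *Every set $S$ of $k\ge1$ edges satisfies $\sum_{i\in S}\sum_j|Y_{ij}|\le4\sqrt{kn}\log(2k)$.*

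*Proof.* By Cauchy–Schwarz over components, we may assume the graph connected. Let $A$ be the set of endpoints of $S$. Let $H$ be harmonic extension from $A$, so that its rows are the hitting distributions of random walk. Then $\mathcal LHf$ vanishes off $A$ and equals $\mathcal L_Af$ on $A$. The Schur complement $\mathcal L_A$ is the Laplacian of a connected weighted graph on $A$.

Let $\nu_1$ be the law of a uniform endpoint of a uniform edge of $S$. Define $\nu_2$ likewise from all edges. Then $\mu=\tfrac12(\nu_1+\nu_2)H$ is a strictly positive probability vector on $A$. With $M=\operatorname{diag}(\mu)$, put

$$
p_t^x=He^{-tM^{-1}\mathcal L_A}M^{-1}e_x,\qquad x\in A,\ t>0.
$$

On $A$ this is the density, relative to $\mu$, of an irreducible reversible chain started at $x$. Thus $p_t^x>0$ and $p_t^x\to1$ as $t\to\infty$. The choice of $\mu$ gives $\nu_1p_t^x\le2$ and $\nu_2p_t^x\le2$.

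Put $\mathcal I_t^x=(\nabla p_t^x)^{\mathsf T}\nabla\log p_t^x$. Because $\mathcal Lp_t^x$ vanishes off $A$, the entropy $\sum_{v\in A}\mu_vp_t^x(v)\log p_t^x(v)$ has derivative $-\mathcal I_t^x$. Hence $\int_0^\infty\mathcal I_t^x\,dt=\log(1/\mu_x)$. The inequality $(a-b)^2\le\tfrac12(a+b)(a-b)\log(a/b)$ and Cauchy–Schwarz give

$$
\Bigl(\sum_{i\in S}|(\nabla p_t^x)_i|\Bigr)^2\le2k\,\mathcal I_t^x,\qquad
\Bigl(\sum_j|(\nabla p_t^x)_j|\Bigr)^2\le2n\,\mathcal I_t^x.\tag{6}
$$

For $i\in S$, the vector $b_i=e_{i^+}-e_{i^-}$ is supported on $A$ and sums to zero. Therefore

$$
\phi=2\int_0^\infty\sum_x\mu_x(\nabla p_t^x)_i\,p_t^x\,dt
=2H\int_0^\infty e^{-2tM^{-1}\mathcal L_A}M^{-1}b_i\,dt
$$

converges and solves $\mathcal L\phi=b_i$. It follows that $Y_{ij}=(\nabla\phi)_j$. Summing absolute values and using (6),

$$
\sum_{i\in S}\sum_j|Y_{ij}|\le4\sqrt{kn}\sum_x\mu_x\log(1/\mu_x)\le4\sqrt{kn}\log(2k).\qquad∎
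$$

**Proof of Theorem 3.** Take $\delta_n=1$ in Lemma S4. Weights lie in $[0,1]$, so $a_i\le\ell_i/\sqrt n$. This proves (c), with $q_0=2$.

If a projection $Q$ is block diagonal, with blocks $Q_G$ of rank at most $k$, then

$$
\sum_i\Bigl(\sum_j|Q_{ij}|\Bigr)^2\le\sum_G|G|\,\|Q_G\|_F^2\le kn.\tag{7}
$$

Write $R=I-\Pi-Q_0$, where $\Pi$ projects onto the columns of the factors not set aside. The projection $Q_0$ has bounded rank. Both $I$ and $Q_0$ are covered by (7), so only $\Pi$ remains.

In case (a), orthogonalise the factors successively from finest to coarsest. The projection onto the finer factors is block diagonal over the groups of the current factor. Thus $\Pi=\sum_lQ_l$, where $Q_l$ is a projection with blocks of rank at most $k_l$. Now (7) reduces (a) to (c).

In case (b), take groups as vertices and observations as edges. Changing the sign of the columns of one factor turns the design into $\nabla$, so $\Pi=Y$. By Lemma S5, its $k$th largest absolute row sum is at most $4\sqrt{n/k}\log(2k)$. The series $\sum_k\{k^{-1/2}\log(2k)\}^{q_0}$ converges for every $q_0>2$, which gives (2). ∎

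### S4 Proof of sharpness

We build a design whose projection contains a discrete Radon transform. Nearly orthogonal ridge functions also underlie the lower bounds of Siegel and Xu (2024). Fast Radon transforms of this kind appear in Averbuch et al. (2008). The encoding of linear equations by group totals follows an idea of De Loera and Onn (2006); see also Kyng and Zhang (2017).

**Proof of Theorem 4.** Let $s=3$ for $\lambda=1$ and $s=0$ for $\lambda=\infty$. Choose $\rho'>\rho$ and $q'>q$ with $\kappa=\kappa_s(\rho')<1/q'$. Then $\rho'<1$. For integers $N\to\infty$, define $N'$, $k=N^{d-1}N'$ and $h$ by

$$
\begin{aligned}
s=3:&\quad N'=4dN,&& h=k^{-\rho'}/N,\\
s=0:&\quad N'=4dN\lceil N^{d\rho'/(1-\rho')}\rceil,&& h=1/N'.
\end{aligned}
$$

In both cases

$$
hN\asymp k^{-\rho'},\qquad h^s/\sqrt{N'}\asymp k^{-\kappa}.\tag{8}
$$

*Step 1: a bounded transform.* Let inputs $(a,b)$ and outputs $(z,v)$ range over $\{0,\ldots,N-1\}^{d-1}\times\{0,\ldots,N'-1\}$. Define the $k\times k$ matrix

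$$
\Phi_{(z,v),(a,b)}=N^{-(d-1)/2}\psi(v-b-a^{\mathsf T}z/N),\qquad
\psi(x)=\frac1{N'}\sum_{N'/64\le j\le N'/32}\cos\frac{2\pi jx}{N'}.
$$

For large $N$ we have $\psi\ge c$ on $[0,4]$. The matrix $\Phi$ is the real part of the composition of three maps:

- the unitary Fourier transform in $b$, restricted to the displayed frequencies;
- at frequency $j$, the $(d-1)$-fold tensor power of $\Psi_j=N^{-1/2}(e^{-2\pi\mathrm i jaz/(NN')})_{0\le z,a<N}$;
- the inverse unitary Fourier transform, with output index $v$.

The large sieve inequality (Montgomery and Vaughan 1973) states that $(e^{2\pi\mathrm i\theta_az})_{0\le z<N,\,a}$ has squared norm at most $N+1/\Delta$ if the $\theta_a$ are $\Delta$-separated modulo one. Here $\Delta\ge1/(64N)$. Thus $\|\Psi_j\|^2\le65$ and $\|\Phi\|\le C$.

Each one-dimensional transform above is a multiple of a matrix $(e^{\mathrm i\theta az})$. The identity $2az=a^2+z^2-(z-a)^2$ reduces it to a convolution, and so to fast Fourier transforms (Bluestein 1970). Hence a circuit of real additions and scalar multiplications computes $\Phi$, with $O(k\log k)$ operations, depth $O(\log k)$ and constants bounded by $k^C$.

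*Step 2: a system of equations.* Let $\tau\in(0,1)$ be a constant, fixed in Step 5, and take such a circuit for $\tau\Phi$. Round its constants to multiples of $2^{-P}$, where $P=\lceil\log^3k\rceil$. Replace each multiplication by $O(P)$ doublings, halvings, additions and sign changes.

By induction on the original depth, every value computed from an input $f\in\mathbb R^k$ is at most $e^{C\log^2k}\|f\|$ in absolute value. Likewise, the computed matrix $\tau\Phi'$ differs from $\tau\Phi$ by at most $2^{-P}e^{C\log^2k}=o(1)$ in norm.

Precede the circuit by a chain of $P$ halvings of each input, and follow it by a chain of $P$ doublings of each output. Regard each value as an unknown and each operation as a homogeneous equation. The coefficients are integers of absolute value at most two. Replace repeatedly used unknowns by strings of copies tied by equalities, so that the absolute coefficients of each unknown sum to at most four. Within a chain, only the smallest value can need copying.

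The system has $O(k\log^4k)$ unknowns, and its solutions are parametrised by $f$. The chains carry the values $2^{-l}f_j$ and $2^{-l}(\tau\Phi'f)_j$ for $0\le l<P$. All other unknowns together have norm $o(1)\|f\|$.

*Step 3: the grouping factors.* Each unknown is represented by a *cell* of observations.

For type I, a cell has eight observations on a cycle. Alternate edges of the cycle are the groups of factors 1 and 2. A vector orthogonal to these groups takes alternating values $\zeta,-\zeta$ on the cell. Call all eight observations *ports*.

For type II, a cell has eight subjects on a cycle, each observed at the values $-1,0,1$ of the random-slope covariate. An item joins the last observation of each subject to the first of the next. A vector orthogonal to these columns equals $\pm\zeta(1,-2,1)$ on successive subjects. The eight middle observations are the ports.

In either case there are four ports of each sign. For each equation, form one group of the last factor as follows. If an unknown has coefficient $e$, include $|e|$ unused ports of its cell with the sign of $e$. Put all remaining ports in one further group. Its constraint is redundant, since factor 1 already forces the total to be zero.

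Call these observations the *core*. On the core, $\ker Z^{\mathsf T}$ consists exactly of the vectors $\sum_\iota\zeta_\iota\chi_\iota$, where $\zeta$ solves the system and $\chi_\iota$ is the pattern on cell $\iota$ for $\zeta_\iota=1$.

Let the columns of $E_1$ and $E_2$ be the normalised sums $\sum_{l<P}2^{-l}\chi_{\iota(l)}$ along the input and output chains. Together these columns are orthonormal, and their normalising constants lie in $[c,C]$. By Step 2, the kernel is the range of a matrix

$$
\Gamma=\Gamma_0+o(1),\qquad\Gamma_0=E_1+\tau E_2\Phi.
$$

Since $\Gamma^{\mathsf T}\Gamma=I+\tau^2\Phi^{\mathsf T}\Phi+o(1)$, the core block of $R_Z=I-ZZ^+$ satisfies

$$
\|R_Z^{\rm core}-\Gamma_0\Gamma_0^{\mathsf T}\|\le C\tau^2+o(1),\tag{9}
$$

with $C$ independent of $\tau$.

*Step 4: covariates and conditions.* Add $m=\lceil k\log^5k\rceil$ pairs of observations. Each pair is a new group of every factor, with random-slope covariate zero. Then $n\sim2m=k^{1+o(1)}$, and the core has $o(n)$ observations.

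Include an intercept and take $\gamma=(1,0,\ldots,0)$. In the cell of each final output $(z,v)$, choose one observation with pattern value $1$. Call it the *carrier* of $(z,v)$ and give it $x_i=(hv,z/N)$. Give the other core observations first covariates equally spaced in $[-2,-1]$. Give pair $j$ the first covariates $-3+j/m$ and $-2+j/m$. All remaining covariates are zero.

The matrix $X$ has full column rank, $r\to\infty$, and $F_n$ tends to the uniform law on $[-3,-1]$. We take $T=[-3,2]$. For $s=0$, the carriers are uniform on a grid in $[0,1]$ of mesh $h=o(n^{-\rho})$. The other two sets of predictions are equally spaced and $\rho<1$, so (1) holds.

To verify (A4), let $w=w_{\lambda,\gamma}(t)$. Let $d_j$ be the second weight minus the first in pair $j$, and let $\bar d$ be their mean. Let $w^\circ$ equal $\tfrac12(d_j-\bar d)(-1,1)$ on pair $j$ and zero on the core. Then $w^\circ$ is orthogonal to $X$ and $Z$.

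The vector $w-w^\circ-\bar d\,(x_{i1})_i$ is constant on each pair and bounded on the core. Thus $\|Rw-w^\circ\|=o(\sqrt n)$, uniformly in $t$. The entries of $w^\circ$ are bounded, and Riemann sums give (A4) with

$$
K(t,t')=\tfrac14\operatorname{cov}\{d_t(U),d_{t'}(U)\},\qquad d_t(x)=\sigma_\lambda(x+1-t)-\sigma_\lambda(x-t),
$$

where $U$ is uniform on $[-3,-2]$. This kernel is not zero.

*Step 5: large projected coefficients.* For an input $(a,b)$ with $b\le N'/2$, put $\gamma_a=(1,-ha)$ and

$$
\varphi=-\sum_{l=0}^{s+1}(-1)^l\binom{s+1}{l}w_{\lambda,\gamma_a}\bigl(h(b+l)\bigr).
$$

Off the carriers all these weights equal one, so $\varphi$ vanishes there. At the carrier of $(z,v)$, write $x=v-b-a^{\mathsf T}z/N$. The $l$th weight is $\sigma_\lambda(h(x-l))$.

For $s=0$, the entry of $\varphi$ is $\mathcal B_0(x)=1\{0<x\le1\}$. For $s=3$, all arguments are below one because $hN'\to0$. The quartic and quintic terms of the weight have a Lipschitz third derivative there, so the entry is

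$$
60h^3\mathcal B_3(x)+O(h^4),\qquad \mathcal B_3(x)=\frac16\sum_{l=0}^4(-1)^l\binom4l(x-l)_+^3 .
$$

The B-splines $\mathcal B_s$ are nonnegative and supported in $[0,4]$, and their integer translates sum to one. For every $z$, the whole support lies in the range of $v$, because $0\le b+a^{\mathsf T}z/N\le3N'/4$. For $s=3$ the remainder has norm $O(h^4\sqrt k)=o(h^3N^{(d-1)/2})$. Using $\psi\ge c$ on $[0,4]$ and $\|\Phi\|\le C$, we obtain

$$
\|\varphi\|\le Ch^sN^{(d-1)/2},\qquad(\Phi^{\mathsf T}E_2^{\mathsf T}\varphi)_{(a,b)}\ge ch^sN^{(d-1)/2}.\tag{10}
$$

Now $R=R_Z-Q$ for a projection $Q$ of rank at most $d+1$. Discard the inputs whose cell contains an observation with $Q_{ii}>\tau^4$. At most $(d+1)\tau^{-4}$ are lost, so at least $k/3$ inputs with $b\le N'/2$ are *retained* for large $N$.

For an observation $i$ in the cell of a retained input $(a,b)$, we have $|(Q\varphi)_i|\le\tau^2\|\varphi\|$ and

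$$
(\Gamma_0\Gamma_0^{\mathsf T}\varphi)_i=\tau(E_1)_{i,(a,b)}(\Phi^{\mathsf T}E_2^{\mathsf T}\varphi)_{(a,b)},\qquad|(E_1)_{i,(a,b)}|\ge c.
$$

By (9) and (10), $|(R\varphi)_i|\ge\{c\tau-C\tau^2-o(1)\}h^sN^{(d-1)/2}$. Fix $\tau$ so that $c\tau-C\tau^2>0$. One of the thresholds in $\varphi$, say $t_i=h(b+l)$, then satisfies

$$
n^{-1/2}\bigl|(Rw_{\lambda,\gamma_a}(t_i))_i\bigr|\ge c\,n^{-1/2}h^sN^{(d-1)/2}\ge k^{-\kappa-o(1)},\tag{11}
$$

by (8), uniformly in $i$.

*Step 6: the errors and the estimator.* Let the errors be iid with density proportional to $(1+|x|)^{-q'-1}$, so that (A1) holds. Select the retained input $(a,b)$ whose cell has the largest total response, and set $\widehat\gamma=\gamma_a$.

Cells are unions of groups of factor 1, so $\widehat\gamma$ is a function of $(I-R)y$. By (8), $\|\widehat\gamma-\gamma\|\le ChN=o(n^{-\rho})$, and the fitted grid lies in $T$. This proves (i), and Lemma S4 gives (C3).

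By symmetry, the sum of the errors in a cell exceeds $x\ge1$ with probability at least $cx^{-q'}$. The largest such sum over the retained cells thus exceeds $k^{1/q'}/\sqrt{\log k}$ with probability tending to one. The fixed and random effects change the totals by $O_p(\sqrt{\log n})$, uniformly over cells. A cell has at most 24 observations. With probability tending to one, the selected cell therefore contains an error above $M=k^{1/q'}/\log k$.

For each observation $i$ in a retained cell, put $S_i=n^{-1/2}w_{\lambda,\gamma_a}(t_i)^{\mathsf T}R\epsilon$, with the $a$ of that cell. This is a linear form with deterministic coefficients. Condition on all errors except $\epsilon_i$, whose density above $M$ is at most $CM^{-q'-1}$. For every fixed $A>0$, (11) gives

$$
\sum_i\Pr(\epsilon_i>M,\ |S_i|\le A)\le CA\,kM^{-q'-1}k^{\kappa+o(1)}=A\,k^{\kappa-1/q'+o(1)}\to0.
$$

So, with probability tending to one, some $i$ in the selected cell has $|S_i|>A$. For that observation, $S_i=\widetilde\sigma\widehat W(t_i)$. The threshold $t_i=h(b+l)$ is the fitted prediction of the carrier of $(0,b+l)$, so it lies on the fitted grid. Since $\widetilde\sigma\to_p\sigma$, this proves (ii). ∎
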